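\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\xo{x^\circ}
\def\hu{\widehat u}
\def\one{{\bf 1}}
\def\sgn{{\rm sgn}}
\def\supp{{\rm supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Locating the Stationary Points and Minimizers of Double-Sparsity Constrained One-bit Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double-sparsity model of Zhou, Luo, Xiu and Li recovers a sparse signal from $m$ signs while discarding up to $k$ of them, and it is solved by seeking a $\tau$-stationary point. We ask how much accuracy $\tau$-stationarity certifies, and how much global optimality adds. Suppose that the measurements are Gaussian, the dimension is fixed, and $k$ exceeds the number of sign flips by a fixed fraction of $m$. We prove that for every $\tau<1/2$ the directions of the $\tau$-stationary points asymptotically fill a spherical cap of explicit radius, whereas for $\tau>1/2$ no such point exists. For global minimizers in high dimensions, we give one formula for the error in terms of $k$ and the regularization parameter, with matching upper and lower bounds. It shows that underestimating the number of flips is much safer than overestimating it. In the latter case we also find the limit law of the error. It is the location of the minimum of L\'evy's Brownian motion on a ball, an arcsine law for two-sparse signals.
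\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ne-bit} compressive sensing \cite{BB} seeks an $s$-sparse unit vector $\xo\in\R^n$ from
\begin{equation}\label{obs}
{\bf c}={\rm Diag}(h)\,\sgn(\Phi\xo),
\end{equation}
where $\Phi\in\R^{m\times n}$ and the unknown vector $h\in\{\pm1\}^m$ flips $k_*$ of the signs. With $A:={\rm Diag}({\bf c})\Phi$, Zhou, Luo, Xiu and Li \cite{ZLXL} proposed the model
\begin{equation}\label{model}
\min_{x,y}\ f(x,y):=\|Ax+y-\epsilon\one\|^2+\eta\|x\|^2\quad\text{s.t.}\quad \|x\|_0\le s,\quad\|y_+\|_0\le k .
\end{equation}
The budget $k$ is meant to be an upper bound on $k_*$. A point is \emph{$\tau$-stationary} if it belongs to the projection, onto the feasible set, of its own gradient step of length $\tau$. Their algorithm \texttt{GPSP} converges to such a point.

Stationarity becomes more demanding as $\tau$ grows. It is necessary for global optimality when $\tau$ is small and sufficient when $\tau$ is large \cite[Theorem III.1]{ZLXL}. This suggests a question: \emph{how far from the signal can a $\tau$-stationary point be, and how far is a global minimizer?}

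\subsection{Related work}
{\bf a) Models that count the flips.} Adaptive outlier pursuit \cite{YYO} introduced a budget of flips, and Dai et al.\ \cite{DSXZ} penalized their number. For \eqref{model}, Theorem IV.1 of \cite{ZLXL} states an error bound of order $k/m+\sqrt{s\log(mn)/m}$, which does not vanish when $k/m$ is fixed. It also requires $\eta\le c_A/(\sqrt{m-k}-1)$, where $c_A$ is the least eigenvalue among certain matrices of order up to $m-k$ and rank at most $s$. Since $c_A=0$ when $m-k>s$, no $\eta>0$ is then covered. The experiments in \cite{ZLXL} report good recovery with $k<k_*$ and poor recovery with $k$ far above $k_*$.

{\bf b) Recovery rates.} Under random flips, convex programs attain the error $\sqrt{s\log n/m}$ \cite{ZYJ,HJLZ}. Minimizing the number of sign errors attains $s/m$ up to logarithms \cite{MN}, and the order $s/m$ cannot be improved even without flips \cite{Long,JLBB}. Binary iterative hard thresholding attains this rate without flips. Its guarantees under adversarial flips contain the additional term $(k_*/m)\sqrt{\log(m/k_*)}$ \cite{MM,MMu}. None of these decoders has a budget.

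{\bf c) Trimmed estimators.} Model \eqref{model} is a sparse, trimmed support vector machine. Related classifiers appear in \cite{XCS}, and their breakdown point is computed in \cite{KFT}. \v{C}\'{\i}\v{z}ek \cite{Cizek} points out that trimming a binary likelihood separates the data and destroys identification. Limit laws given by the minimizer of a Gaussian process are familiar from cube-root asymptotics \cite{KP}, where the population criterion has a quadratic minimum. In our overestimated case it is flat to all orders.

To the best of our knowledge, neither consistency, nor a lower bound, nor the location of the stationary points was known for \eqref{model}.

\subsection{Our contributions}
\begin{itemize}
\item[i.] {\bf The stationary points.} For an overestimated budget we find an explicit function $R$ such that $\tau$-stationary points occur at angle $\theta$ from the signal when $4\tau^2<R(\theta)$. The condition is sharp among points of bounded objective value that contain the true support. For $\tau>1/2$ there are no $\tau$-stationary points at all (Theorem \ref{th:stat}).
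\item[ii.] {\bf The exact rate of the global minimizers.} Theorem \ref{th:rate} gives matching bounds in terms of $k$ and $\eta$. Let $d=s\log(mn)$ and let $\eta$ be small. A budget too small by $j\gg d$ gives the error $\sqrt{jd}/m$, and one too large by $j$ gives $j/(m\sqrt{\log(j/d)})$. A penalized form of the model attains $d/m$ without knowing $k_*$ (Corollary \ref{cor}).
\item[iii.] {\bf The limit law.} For an overestimated budget we determine the exact scale and the limit distribution of the error (Theorem \ref{th:law}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} collects the tools. Section \ref{sec:stat} treats stationary points, and Section \ref{sec:glob} treats global minimizers. Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Throughout, $\Phi$ has independent $\mathcal N(0,1)$ entries, while $\xo$ and $h$ are fixed. Random flips independent of $\Phi$ are covered by conditioning. Rescaling $(x,y)$ lets us take $\epsilon=1$.

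Let $S$ be the set of $s$-sparse unit vectors, and let $\theta(u)$ be the angle between $u\in S$ and $\xo$. Thus $\|u-\xo\|\le\theta(u)\le\frac\pi2\|u-\xo\|$. Put $r_m:=k_*/m$ and $\kappa_m:=k/m$. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $\|x\|_{[s]}$ for the $s$th largest modulus of an entry of $x$.

The rows of $A$ are $a_i=z_i\xo+g_i$, where $z_i\sim h_i|Z|$ and $g_i\sim\mathcal N(0,I-\xo(\xo)^\top)$ are all independent. We call $\ip{a_i}{u}$ the \emph{margins} of $u$, order them as $z_{(1)}(u)\le\dots\le z_{(m)}(u)$, and set
\[
N(u,b):=\#\{i:\ip{a_i}{u}<b\},\qquad q(u):=z_{(k+1)}(u).
\]

\subsection{The trimmed form of the model}
Minimizing \eqref{model} over $y$ discards the $k$ smallest margins. At $x=u/\beta$, with $u\in S$ and $\beta>0$, the resulting value is
\begin{equation}\label{F}
F(u/\beta)=\frac{L(u,\beta)+\eta}{\beta^2},\qquad L(u,\beta):=\sum_{j>k}(\beta-z_{(j)}(u))_+^2 ,
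\end{equation}
and $F(0)=m-k$. The next lemma restates \cite[Lemma III.2]{ZLXL} in terms of the discarded set $\Gamma=\{i:y_i>0\}$. Rows outside $\Gamma$ are called \emph{kept}.

\begin{lemma}\label{le:char}
An $s$-sparse $x$ with support $T$ is the first block of a $\tau$-stationary point if and only if there is a set $\Gamma$ of $k$ rows, all with $\ip{a_i}{x}<1$, such that $w_i:=(1-\ip{a_i}{x})_+\one\{i\notin\Gamma\}$ satisfies
\begin{equation}\label{char}
2\tau\max_i w_i\le\min_{i\in\Gamma}(1-\ip{a_i}{x}),\qquad (A^\top w)_T=\eta x_T,\qquad 2\tau\|(A^\top w)_{T^c}\|_\infty\le\|x\|_{[s]}.
\end{equation}
\end{lemma}

We then call $x$ itself $\tau$-stationary. Its objective value is $\|w\|^2+\eta\|x\|^2$. If $x=u/\beta$, the middle condition gives
\begin{equation}\label{radial}
\sum_{i\notin\Gamma}(\beta-\ip{a_i}{u})_+\ip{a_i}{u}=\eta .
\end{equation}

\subsection{The distribution of the margins}
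The average of the laws of $a_1,\dots,a_m$ has the density
\begin{equation}\label{dens}
2\big[r_m+(1-2r_m)\one\{\ip{a}{\xo}>0\}\big](2\pi)^{-n/2}e^{-\|a\|^2/2}.
\end{equation}
Let $G(b):=\E N(\xo,b)/m$, and write $G(I)$ for the corresponding measure of an interval $I$. Then $G'=2r_m\varphi$ on $(-\infty,0)$ and $G'=2(1-r_m)\varphi$ on $(0,\infty)$.

\begin{lemma}\label{le:mean}
For $u\in S$ and $b\in\R$,
\[
\E[N(u,b)-N(\xo,b)]=(m-2k_*)M(\theta(u),b),\qquad M(\theta,b):=\frac1\pi\int_0^\theta e^{-b^2/(2\sin^2t)}\,dt .
\]
Moreover, $\frac{\theta}{4\pi}e^{-20b^2/\theta^2}\le M(\theta,b)\le\frac\theta\pi e^{-b^2/(2\theta^2)}$.
\end{lemma}

For $b\ne0$, every derivative of $M(\cdot,b)$ vanishes at zero. An overestimated budget leaves only margins bounded away from zero, and these carry almost no information about small rotations of $u$.

We also need a form of the classical relative deviation inequality. Call a class of $[-1,1]$-valued functions on $\R^n$ \emph{simple} if its members are built, by a bounded number of sums and products, from functions $\chi(\ip{v}{\cdot}-b)$. Here $v$ is $s$-sparse, $b\in\R$, and $\chi$ belongs to a fixed finite list of bounded monotone functions.

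\begin{lemma}\label{le:dev}
Let $X_1,\dots,X_m\in\R^n$ be independent, $m\ge3$ and $d\ge s\log(mn)$. With probability at least $1-4e^{-d}$, every $g$ in a given simple class satisfies
\[
\Big|\sum_i\big(g(X_i)-\E g(X_i)\big)\Big|\le C\sqrt{d\Big(1+\sum_i g(X_i)^2+\sum_i\E g(X_i)^2\Big)} .
\]
In particular, if $g\ge0$, then $\frac12\sum\E g(X_i)-Cd\le\sum g(X_i)\le2\sum\E g(X_i)+Cd$.
\end{lemma}

\section{Location of the $\tau$-Stationary Points}\label{sec:stat}
We consider an overestimated budget in the regime
\begin{equation}\label{regime}
n,\ s\ge2,\ \xo\ \text{fixed},\qquad m\to\infty,\qquad r_m\to r,\quad\kappa_m\to\kappa,\quad 0\le r<\kappa\le1/2 .
\end{equation}
Put $\Theta:=\pi(\kappa-r)/(1-2r)\le\pi/2$. For $0\le\theta<\Theta$, let $b(\theta)>0$ solve
\begin{equation}\label{btheta}
r+(1-r)\PP(|Z|<b)+(1-2r)M(\theta,b)=\kappa .
\end{equation}
By Lemma \ref{le:mean}, this is the limiting $\kappa$-quantile of the margins at angle $\theta$. It decreases to $0$ as $\theta\uparrow\Theta$. Define
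\begin{equation}\label{Rdef}
x_u:=\frac{u}{b(\theta(u))},\qquad R(\theta):=1-\frac{1-2r}{1-r}\exp\Big(-\frac{b(\theta)^2\cot^2\theta}{2}\Big).
\end{equation}
The function $R$ decreases strictly from $R(0)=1$ to $r/(1-r)$.

\begin{theorem}\label{th:stat}
Assume \eqref{regime}. Fix $\eta,\tau,\varepsilon,K>0$ and $u\in S$ with $\theta:=\theta(u)<\Theta$. The following statements hold with probability tending to one.
\begin{itemize}
\item[i)] If $4\tau^2<R(\theta)$, there is a $\tau$-stationary point within $\varepsilon$ of $x_u$ whose objective value is within $\varepsilon$ of $\eta/b(\theta)^2$.
\item[ii)] If $4\tau^2>R(\theta)$, a neighbourhood of $x_u$, independent of $m$, contains no $\tau$-stationary point $x$ with $\supp(x)\supseteq\supp(\xo)$.
\item[iii)] Every $\tau$-stationary point with objective value at most $K$ is within $\varepsilon$ of the set $\{x_v:v\in S,\ \theta(v)<\Theta\}$.
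\item[iv)] If $\tau>1/2$, there is no $\tau$-stationary point.
\end{itemize}
\end{theorem}

\begin{remark}
The theorem has three consequences.
\begin{itemize}
\item For $\tau<1/2$, the stationary directions become dense in the cap $\{u\in S:\theta(u)\le\theta_\tau\}$. Here $\theta_\tau=\Theta$ if $4\tau^2\le r/(1-r)$, and $R(\theta_\tau)=4\tau^2$ otherwise. The cap closes very slowly:
\[
\theta_\tau\sim b(0)\big/\sqrt{2\log(1/(1-2\tau))}\qquad\text{as }\tau\uparrow1/2 .
\]
\item The convergence theory of \texttt{GPSP} guarantees stationarity at a level $\tau=O(1/m)$ \cite[Lemma V.2]{ZLXL}. This guarantee is compatible with every error below $\Theta$. We do not claim that \texttt{GPSP} reaches these points from its default start.
\item The sufficient condition for global optimality in \cite{ZLXL} asks for $\tau\ge1/(2\lambda_{\min})$, where $\lambda_{\min}$ is the least eigenvalue of $\frac12\nabla^2f$. Testing with $y=-Ax$ gives $\lambda_{\min}\le\eta/(1+\|A\|_2^2)\to0$. By iv), with probability tending to one no point satisfies that condition.
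\end{itemize}
\end{remark}

\begin{example}
Take $r=0.02$ and $\kappa=0.2$, the ratios for which \cite{ZLXL} reports poor recovery. Then $\Theta=3\pi/16$. For every $\tau\le1/14$, the stationary directions fill the whole cap, and their Euclidean errors reach $2\sin(\Theta/2)\approx0.58$.
\end{example}

\section{Reconstruction Performance of the Global Minimizers}\label{sec:glob}
\subsection{The exact rate}
Fix $\alpha\in(0,1/4)$ and put $d:=s\log(mn)$. In this subsection and its proofs, positive constants $c,C,C_0,C_1$ depend only on $\alpha$. We assume
\begin{equation}\label{ass}
\alpha m\le k\le(1-\alpha)m,\qquad 0\le k_*\le(\tfrac12-\alpha)m,\qquad0<\eta\le m,\qquad m\ge C_0d .
\end{equation}
Let $\Delta:=k-k_*$ and $\gamma:=\Delta_+/m$, and define
\begin{equation}\label{delta}
\omega:=\max\Big\{\frac{|\Delta|}m,\Big(\frac\eta m\Big)^{1/3},\frac dm\Big\},\qquad
\delta_0:=\sqrt{\frac{\omega d}{m}},\qquad
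\delta:=\delta_0+\frac{\gamma}{\sqrt{\log(e+\gamma/\delta_0)}} .
\end{equation}
For a nonzero global minimizer $\widehat x$ of \eqref{model}, write $\hu:=\widehat x/\|\widehat x\|$.

\begin{theorem}\label{th:rate}
Assume \eqref{ass} with $C_0$ sufficiently large.
\begin{itemize}
\item[i)] With probability at least $1-Ce^{-d}$, simultaneously for all admissible $k$ and $\eta$, every global minimizer is nonzero and satisfies $\|\hu-\xo\|\le C\delta$.
\item[ii)] Suppose also that $\|\xo\|_0\le s/2$, $s\ge C_0$, $\log(n/s)\ge\alpha\log(mn)$ and $\omega\ge C_0d/m$. Then, with probability at least $1-Ce^{-cd}$, every global minimizer satisfies $\|\hu-\xo\|\ge c\delta$.
\end{itemize}
\end{theorem}

Table \ref{tab} evaluates $\delta$ for small $\eta$. In the window $\omega<C_0d/m$, which ii) excludes, the upper bound is $Cd/m$. This is within the factor $\log(mn)$ of the best possible worst-case order.

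\begin{table}[ht]
\centering
\caption{Order of the error for $\eta\le m^{-2}$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}\hline
Budget & $\delta$ & Bounds proved\\\hline
$\Delta\le-C_0d$ & $\sqrt{|\Delta|d}/m$ & upper and lower\\
$|\Delta|<C_0d$ & $d/m$ & upper\\
$\Delta\ge C_0d$ & $\Delta/(m\sqrt{\log(\Delta/d)})$ & upper and lower\\\hline
\end{tabular}
\end{table}

\begin{remark}
Suppose that $|\Delta|$ is a fixed fraction of $m$. For every $\eta\in(0,m]$, a budget that is too small gives $\delta\asymp\sqrt{d/m}$, while one that is too large gives $\delta\asymp1/\sqrt{\log(m/d)}$. Thus regularization cannot repair an excessive budget. Under random flips, $k$ should be chosen as a lower estimate of $k_*$.
\end{remark}

The budget can also be selected from the data. The problem below is the penalized model of \cite{DSXZ} with a particular choice of parameters.

\begin{corollary}\label{cor}
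Let $\alpha m\le k_*\le(\frac12-\alpha)m$, $0<\eta\le m^{-2}$ and $m\ge C_0d$. With probability at least $1-Ce^{-d}$, every global minimizer of $\|y_+\|_0+2f(x,y)$ subject to $\|x\|_0\le s$ satisfies $\|x/\|x\|-\xo\|\le Cd/m$.
\end{corollary}

\subsection{The limit law}
Let $\mathcal T:=\{v:\supp(v)\subseteq\supp(\xo),\ v\perp\xo\}$. L\'evy's Brownian motion on $\mathcal T$ is the continuous centred Gaussian field with $B(0)=0$ and $\E(B(v)-B(v'))^2=\|v-v'\|$.

\begin{theorem}\label{th:law}
Assume \eqref{regime}, $\|\xo\|_0=s$ and $0<\eta=o(m/\log m)$. Any measurable choice of global minimizers satisfies
\[
\frac{\sqrt{\log m}}{b(0)}\,(\hu-\xo)\ \longrightarrow\ \mathop{\rm argmin}_{v\in\mathcal T,\ \|v\|\le1}B(v)\qquad\text{in distribution},
\]
where $\PP(|Z|<b(0))=(\kappa-r)/(1-r)$. For $s=2$, the limit has the density $1/(\pi\sqrt{1-v^2})$ on $(-1,1)$.
\end{theorem}

\section{Conclusion}\label{sec:con}
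With an overestimated budget, stationarity below the level $1/2$ leaves an error that does not vanish, and stationarity above that level is impossible. Global minimizers are consistent. Their rate is \eqref{delta}, which strongly favours a small budget.

Our results concern a fixed signal, flips independent of the measurements, and no noise before quantization. They do not give an efficient way to find a global minimizer. The location of the stationary points for $k\le k_*$ remains open.

\appendices
\section{Proofs for Section \ref{sec:pre}}
\subsection{Proof of Lemma \ref{le:mean}}
Let $\phi$ be a row of $\Phi$. Let $\mathcal M$ be the event that $\ip\phi u$ and $\ip\phi\xo$ have opposite signs and $|\ip\phi u|>|b|$. The modulus of the margin has the law of $|Z|$ for every $u$. Hence, for either sign of $b$, replacing $\xo$ by $u$ raises the probability of a margin below $b$ by $\PP(\mathcal M)$ on an unflipped row. It lowers it by the same amount on a flipped row.

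Polar coordinates in the plane of $u$ and $\xo$ give $\PP(\mathcal M)=M(\theta,b)$, as in Craig's formula for the Gaussian tail. The upper bound follows from $\sin t\le\theta$. For the lower bound, integrate over $[\theta/4,\theta/2]$, where $\sin t\ge\theta/(2\pi)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:dev}}
On a fixed support, the functions $\chi(\ip v\cdot-b)$ form a VC-subgraph class of index $O(s)$. Their $L_1$ covering numbers at radius $\varepsilon$ are at most $(C/\varepsilon)^{Cs}$ under every probability measure \cite[Section 2.6]{VW}. Hence, on any $2m$ points, a simple class has a net of size $e^{Cd}$ with total absolute error at most one.

Let $D_g$ be the centred sum, $Q_g:=\sum g(X_i)^2$ and $P_g:=\E Q_g$. Use primes for an independent copy of the sample. For each $g$, the inequalities of Chebyshev and Markov give $|D'_g|\le2\sqrt{P_g}$ and $Q_g'\le4P_g$ with probability at least $1/2$. So, for $K\ge4$,
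\[
\PP\big(\exists g:|D_g|>K\sqrt{d(1+Q_g+P_g)}\big)\le2\PP\big(\exists g:|D_g-D_g'|>\tfrac K4\sqrt{d(1+Q_g+Q'_g)}\big).
\]
Exchange each pair $X_i,X_i'$ at random, which preserves $Q_g+Q_g'$. Conditionally on the pairs, Hoeffding's inequality on the net bounds the last probability by $2e^{-d}$ when $K$ is large. The final assertion follows from $g^2\le g$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:stat}}
Constants here may depend on all fixed parameters. We use Lemma \ref{le:dev} with $s$ replaced by $n$, so that $d\asymp\log m$. All estimates hold with probability tending to one. In particular, $\max_i\|a_i\|\le\log m$, and $N(u,b)=\E N(u,b)+O(\sqrt{m\log m})$ uniformly.

\subsection{Thin bands}
For $u$ with $\theta=\theta(u)\in(0,\pi/2)$ and for $\beta,W>0$, put
\[
e:=\frac{\xo-u\cos\theta}{\sin\theta},\qquad \xi_i:=\ip{a_i}{e},\qquad\varrho_i:=\frac{\beta-\ip{a_i}{u}}W .
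\]
Let $\pi_\beta$ be the measure with density \eqref{dens} on the hyperplane $\ip au=\beta$. On this hyperplane, $\ip a\xo>0$ means $\xi:=\ip ae>-\beta\cot\theta$. With $J:=2(1-r_m)\varphi(\beta)\varphi(0)$, we get for $t\ge0$
\begin{equation}\label{mom}
\int_{\xi>t}\xi\,d\pi_\beta=Je^{-t^2/2},\qquad
\int_{\xi<0}|\xi|\,d\pi_\beta=J\Big(1-\frac{1-2r_m}{1-r_m}e^{-\beta^2\cot^2\theta/2}\Big).
\end{equation}

Let $g(\varrho,a)$ be a monomial of degree at most two in $\varrho$, $\xi$ and the coordinates of $a$, multiplied by indicators of intervals in $\varrho$ and $\xi$. Then
\begin{equation}\label{band}
\frac1{mW}\sum_{0<\varrho_i\le1}g(\varrho_i,a_i)=\int_0^1\!\!\int g(\varrho,a)\,d\pi_\beta(a)\,d\varrho+O(W+m^{-1/5}).
\end{equation}
This is uniform for $cm^{-1/2}\le W\le1$, bounded $\beta$, and $\theta$ in a compact subset of $(0,\pi/2)$. Indeed, the mean of the left side is within $O(W)$ of the integral, by \eqref{dens}. The band contains $O(mW)$ rows. After clipping the unbounded factors at $\pm\log m$, Lemma \ref{le:dev} bounds the deviation from the mean by $C(\log m)^{5/2}(mW)^{-1/2}$.

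\subsection{Proof of i)}
After a small perturbation of $u$, we may assume that $\theta>0$ and that $T:=\supp(u)$ has $s$ elements. Choose $\sigma$ with $2\tau<\sigma<\sqrt{R(\theta)}$. Let $b_m$ and $R_m$ be $b(\theta)$ and $R(\theta)$ computed from $(r_m,\kappa_m)$. Define $t>0$ by
\begin{equation}\label{tilt}
(1-\sigma^2)e^{-t^2/2}=1-R_m .
\end{equation}
We discard the rows in
\[
\Gamma:=\{i:\varrho_i>1\}\cup\{i:\varrho_i>\sigma,\ \xi_i>t\}.
\]
The second set removes rows that pull towards the signal.

To fix $W$ and $\beta$, let $\mathcal K:=\{0<\varrho\le\sigma\}\cup\{\sigma<\varrho\le1,\ \xi\le t\}$ and $\lambda:=\iint_{\mathcal K}\varrho\,d\pi_{b_m}d\varrho$. By \eqref{mom} and \eqref{tilt},
\[
\iint_{\mathcal K}\varrho\,\xi\,d\pi_{b_m}d\varrho=\tfrac J2\big[1-R_m-(1-\sigma^2)e^{-t^2/2}\big]=0 .
\]
The components orthogonal to $u$ and $e$ vanish by symmetry, so $\iint_{\mathcal K}\varrho\,a\,d\pi_{b_m}d\varrho=\lambda b_mu$. Take $W:=(\eta/(m\lambda b_m))^{1/2}\asymp m^{-1/2}$.

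As $\beta$ increases, $|\Gamma|$ almost surely increases by unit steps. Choose $\beta$ with $|\Gamma|=k$. Then $N(u,\beta-W)\le k\le N(u,\beta)$, and so $\beta=b_m+O(\sqrt{\log m/m})$.

Consider the convex function $P(x):=\sum_{i\notin\Gamma}(1-\ip{a_i}x)_+^2+\eta\|x\|^2$ at $x_0:=u/\beta$. By \eqref{band},
\[
\nabla P(x_0)=-\frac2\beta\Big(W\sum_{i\notin\Gamma}(\varrho_i)_+a_i-\eta u\Big)=O(m^{-1/5})
\]
in all $n$ coordinates. On the ball of radius $W/\log^2m$ about $x_0$, each residual $1-\ip{a_i}x$ changes by $o(W)$. The rows with $\sigma/2\le\varrho_i\le\sigma$ therefore keep positive residuals there. By \eqref{band} they satisfy $\sum a_ia_i^\top\succeq cmWI$, because the limit of $\pi_\beta$ has a density on a hyperplane that misses the origin. Thus $P$ is $cmW$-strongly convex on the ball. Its minimizer $x_1$ over vectors supported on $T$ satisfies
\[
\|x_1-x_0\|\le Cm^{-1/5}/(mW)=O(Wm^{-1/5}).
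\]

We check \eqref{char} at $x_1$. The middle condition holds by optimality. Kept residuals are at most $(1+o(1))W/\beta$, and discarded ones are at least $(\sigma-o(1))W/\beta$. This gives the first condition, since $2\tau<\sigma$. Only $O(mW)$ kept rows have a positive residual somewhere on the ball, so
\[
\|\nabla P(x_1)\|\le Cm^{-1/5}+CmW(\log m)^2\|x_1-x_0\|\to0 .
\]
Since $\|x_1\|_{[s]}\to\|x_u\|_{[s]}>0$, the third condition holds too. Finally, $\|w\|^2=O(mW^3)\to0$, which gives the objective value. \hfill$\blacksquare$

\subsection{Proof of ii)--iv)}
Let $x=u'/\beta$ be a nonzero $\tau$-stationary point and put $W:=\beta\max_iw_i$. By \eqref{radial}, $W>0$. Kept margins of $u'$ are at least $\beta-W$, and discarded ones are at most $\beta-2\tau W$. The average density of the margins is at most one, so \eqref{radial} gives
\begin{equation}\label{Wlow}
\eta\le C\beta W(mW+\log m).
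\end{equation}

iv) The point $x=0$ violates \eqref{char}. For $x\ne0$ we have $q(u')=\beta-W$, and an interval of length $(2\tau-1)W$ just below $q(u')$ contains no margin.

By \eqref{dens}, the average law of the margins mixes $\mathcal N(0,1)$, with weight $2r_m$, and a log-concave law of variance at most one. Its $\kappa$-quantile is bounded, and its density is bounded below near that quantile, uniformly in $u'$. To see the latter, use the first component if $r>0$ and the second if $r=0$. Lemma \ref{le:dev} now gives $W=O(\log m/m)$ and $\beta=O(1)$. This contradicts \eqref{Wlow}.

ii) By iv) we may assume $2\tau\le1$, and hence $\theta>0$. Suppose that $\|x-x_u\|\le\varepsilon'$. At least $k$ margins are at most $\beta-2\tau W$, and $\beta$ is within $O(\varepsilon')$ of $b(\theta(u'))$. Hence $W\le C\varepsilon'+o(1)$. By \eqref{Wlow}, $W\ge cm^{-1/2}$, so \eqref{band} applies to $u'$.

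The vector $e$ built from $u'$ is orthogonal to $x$ and supported in $\supp(x)$. All rows with $\varrho_i<2\tau$ are kept. Therefore \eqref{char}, \eqref{mom} and \eqref{band} give
\[
0=\sum_{i\notin\Gamma}(\varrho_i)_+\xi_i\ \ge\sum_{0<\varrho_i<2\tau}\varrho_i(\xi_i)_+-\sum_{0<\varrho_i\le1}\varrho_i(-\xi_i)_+
=\frac{mWJ}2\big(4\tau^2-R(\theta)+O(\varepsilon')+o(1)\big).
\]
The right side is positive for small $\varepsilon'$, a contradiction.

iii) The point $x=0$ has value $m-k>K$. Otherwise $\beta\ge\sqrt{\eta/K}$ and $N(u',\beta)\ge k$, while $N(u',(1-t)\beta)\le k+K/t^2$ for all $t\in(0,1)$. Taking $t=1/2$ shows that $\beta$ is bounded. Taking $t$ small shows that $(\theta(u'),\beta)$ solves \eqref{btheta} up to $o(1)$. Compactness gives the claim. \hfill$\blacksquare$

\section{Proofs for Section \ref{sec:glob}}
\subsection{Three lemmas}
For $p<\beta$, let $\nu_{p,\beta}$ be the probability measure on $[p,\beta]$ with density $2(\beta-b)/(\beta-p)^2$. Define
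\[
\psi_{p,\beta}(z):=\min\Big\{1,\frac{(\beta-z)_+^2}{(\beta-p)^2}\Big\}=\int\one\{z<b\}\,d\nu_{p,\beta}(b),\qquad
D_{p,\beta}(u):=\sum_i\big[\psi_{p,\beta}(\ip{a_i}u)-\psi_{p,\beta}(z_i)\big].
\]
By Lemma \ref{le:mean}, the mean of $D_{p,\beta}(u)$ is
\[
\mu_{p,\beta}(\theta(u)):=(m-2k_*)\int M(\theta(u),b)\,d\nu_{p,\beta}(b)\ge0 .
\]
Means are always computed at fixed parameters, and random parameters are substituted afterwards. The first lemma uses the standard variational formula for trimmed sums (see, e.g., \cite{KFT}).

\begin{lemma}\label{le:comp}
Let $\hu/\beta$ be a global minimizer. Then \eqref{radial} holds for $\hu$, with $\Gamma$ the rows of its $k$ smallest margins. For every $u\in S$ we have $p:=q(u)<\beta$ and $D_{p,\beta}(\hu)\le D_{p,\beta}(u)$.
\end{lemma}
\begin{IEEEproof}
Differentiating \eqref{F} in $\beta$ gives \eqref{radial}. Hence $0<L(\hu,\beta)\le L(u,\beta)$, and so $p<\beta$. For every $u'\in S$,
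\[
L(u',\beta)\ge(\beta-p)^2\Big(\sum_i\psi_{p,\beta}(\ip{a_i}{u'})-k\Big),
\]
with equality at $u'=u$. Take $u'=\hu$.
\end{IEEEproof}

\begin{lemma}\label{le:event}
Let $k_*\le(\frac12-\alpha)m$, and let $d$ be any number with $s\log(mn)\le d\le m/C_0$. With probability at least $1-Ce^{-d}$, the following hold for all $u\in S$.
\begin{itemize}
\item[a)] For every interval $I$, the count $\#\{i:z_i\in I\}$ lies between $\frac12mG(I)-Cd$ and $2mG(I)+Cd$, and within $C\sqrt{md}$ of $mG(I)$. Also, $\sum z_i\ge\alpha m$ and $\sum\ip{a_i}u^2\le Cm$.
\item[b)] If $\max\{\theta(u),d/m\}\le t\le\pi$ and $-K\le p<\beta\le K$, then, with $V:=\max\{t,\beta-p\}$,
\[
|D_{p,\beta}(u)-\mu_{p,\beta}(\theta(u))|\le C_K\big(t\sqrt{md/V}+\sqrt d\big).
\]
\item[c)] If $|b|\le1$, then $N(u,b)\ge N(\xo,b)-C(\sqrt{md|b|}+d)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
a) This follows from Lemma \ref{le:dev} and Gaussian concentration. We record one more estimate. Given $(z_i)$, intervals select at most $m^2$ nonempty sets of rows, and there are at most $n^{2s}$ supports to consider. The usual bound on the norm of a Gaussian matrix and a union bound give
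\begin{equation}\label{chi}
\sum_{z_i\in I}\big(1+\ip{g_i}e^2\big)\le C(m|I|+d)
\end{equation}
for all intervals $I$ and all $2s$-sparse unit vectors $e$.

b) Put $v_i:=\ip{a_i}{u-\xo}$ and $f_i:=\psi_{p,\beta}(z_i+v_i)-\psi_{p,\beta}(z_i)$. We always have $|f_i|\le\min\{1,2|v_i|/(\beta-p)\}$. If $|z_i-p|\ge2V$, then $f_i=0$ unless $|v_i|\ge|z_i-p|/2$. Also $|v_i|\le t(|z_i|+|\ip{g_i}e|)$, where $e$ is the direction of $u-\xo$. Therefore
\[
f_i^2\le\frac{C(t^2+v_i^2)}{(V+|z_i-p|)^2}\le C_Kt^2\Big(1+\frac{1+\ip{g_i}e^2}{(V+|z_i-p|)^2}\Big).
\]
Partition the line into intervals of length $V\ge d/m$ and apply \eqref{chi}. This gives $\sum f_i^2\le C_Kmt^2/V$. The same bound holds for $\sum\E f_i^2$, since $G'\le1$. Now apply Lemma \ref{le:dev}.

c) Letting $p\uparrow\beta=b$ in b) gives, for $|b|<K$,
\begin{equation}\label{count}
|N(u,b)-N(\xo,b)-(m-2k_*)M(\theta(u),b)|\le C_K\sqrt{mdt}.
\end{equation}
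If $\theta(u)\le\max\{|b|,d/m\}$, the claim follows at once. Otherwise $M(\theta(u),b)\ge c\theta(u)$, and we use $cm\theta-C\sqrt{md\theta}\ge-C'd$.
\end{IEEEproof}

From now on $d=s\log(mn)$ and $q:=q(\xo)$. We work on the event of Lemma \ref{le:event}, which does not depend on $k$ or $\eta$.

\begin{lemma}\label{le:scale}
Under \eqref{ass}, the following hold.
\begin{itemize}
\item[a)] $q>0$ if and only if $\Delta\ge0$, and $m|q|+d\asymp|\Delta|+d$. Moreover, $G'\ge c_K$ on $[q-c,K]$.
\item[b)] If $\max\{\theta(u),d/m\}\le t\le c$, then $|q(u)-q|\le C_1t$.
\item[c)] $\min F\le Cm\omega$. Every global minimizer has the form $\hu/\beta$ with $\beta\le C\omega$. If $\omega\ge Cd/m$, then also $\beta\ge c\omega$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
a) Lemma \ref{le:event}a) gives $|G(q)-k/m|\le\alpha/4$, so $|q|\le C$. The bound on $G'$ follows from $c\min\{G,1-G\}\le G'\le1$. Exactly $k_*$ of the $z_i$ are negative, so $|\Delta|$ or $|\Delta|+1$ of them lie in the closed interval between $0$ and $q$. Apply Lemma \ref{le:event}a) to this interval.

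b) By \eqref{count}, $|N(u,b)-N(\xo,b)|\le Cmt$ for $b$ near $q$. By a), each of the two intervals of length $C_1t$ adjacent to $q$ contains at least $cC_1mt-Cd$ of the $z_i$. For large $C_1$ we get $N(u,q-C_1t)\le k<N(u,q+C_1t)$.

c) At most $Cm\omega$ of the $z_i$ lie in $[q,\omega]$, and $\eta\le m\omega^3$. Hence $F(\xo/\omega)\le Cm\omega$.

Next, $\sum_{j>k}z_{(j)}(\xo)\ge\frac{m-k}m\sum z_i\ge\alpha^2m$. For $\rho\ge0$ and $u\in S$, it follows that
\[
F(\rho\xo)\le m-k-2\alpha^2\rho m+C\rho^2m,\qquad F(\rho u)\ge m-k-C\rho m .
\]
Thus every global minimizer has norm at least $c$, that is, $\beta\le C$. Put $b:=\min\{\beta/2,1\}\ge c\beta$. Parts a) and c) of Lemma \ref{le:event} give
\[
Cm\omega\ge4F(\hu/\beta)\ge N(\hu,b)-k\ge cmb-\Delta-Cd .
\]
Hence $\beta\le C\omega$.

Finally, let $\omega\ge Cd/m$. If $\omega=(\eta/m)^{1/3}$, use $\eta/\beta^2\le Cm\omega$. If $\omega=\Delta/m$, use $\beta>q\ge c\omega$. If $\omega=-\Delta/m$, Lemma \ref{le:event} gives $N(\hu,-\omega/8)\ge k+m\omega/2$, so $cm\omega^3\le L(\hu,\beta)\le Cm\omega\beta^2$. In each case $\beta\ge c\omega$.
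\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:rate} i)}
Let $\theta:=\theta(\hu)$. We may assume $\theta\ge K\delta_0\ge Kd/m$ for a large constant $K$. Put $V:=\max\{\theta,\beta-q\}\le\theta+C\omega$. We claim that
\begin{equation}\label{driftlow}
\mu_{q,\beta}(\theta)\ge c\,\frac{m\theta^2}V\,e^{-40q_+^2/\theta^2}.
\end{equation}
If $q\ge-\theta$, the interval $[q,q+\theta]$ has $\nu_{q,\beta}$-measure at least $\theta/V$, and $|b|\le q_++\theta$ on it. If $q<-\theta$, then $\omega\ge cKd/m$, so $\beta\ge c(\beta-q)$ by Lemma \ref{le:scale}. The interval $[-\theta,0]$ then has measure at least $c\theta/V$. In both cases Lemma \ref{le:mean} gives \eqref{driftlow}.

Lemma \ref{le:comp} with $u=\xo$ gives $D_{q,\beta}(\hu)\le0$. Combine this with \eqref{driftlow}, Lemma \ref{le:event}b), and the bound $dV/(m\theta^2)\le C\delta_0/\theta$. We obtain
\[
e^{-40q_+^2/\theta^2}\le C(\delta_0/\theta)^{1/2}\le(\delta_0/\theta)^{1/4}.
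\]
Since $q_+\le C(\gamma+\delta_0)$ and $K$ is large, $\theta^2\log(\theta/\delta_0)\le C\gamma^2$. If $\theta\ge\sqrt{\gamma\delta_0}$, then $\log(\theta/\delta_0)\ge c\log(e+\gamma/\delta_0)$, and hence $\theta\le C\delta$. Otherwise $\theta<\sqrt{\gamma\delta_0}\le C\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:rate} ii)}
Put $t:=c_1\delta$. We construct a direction at angle $t$ that beats every direction at angle at most $\varepsilon t$. The constants are chosen in the order $c_1$ small, $\varepsilon$ small, $C_0$ large. Apart from those in the failure probabilities, the constants $c,C$ below do not depend on them. Since $\delta\ge\sqrt{C_0}\,d/m$, we have $\varepsilon t\ge d/m$.

{\bf a) The competitors.} For each $U=2^jt\le C$ with $j\ge0$, let $I:=\{i:|z_i-q|\le2U\}$. Then $1\le|I|\le CmU$. Let $\bar g$ be the mean of $(g_i)_{i\in I}$.

Given $(z_i)$, the coordinates of $\sqrt{|I|}\,\bar g$ outside $\supp(\xo)$ are independent standard normal variables, and there are at least $n/2$ of them. The ratio $n/s\ge m^\alpha$ is large. So the expected number of these coordinates above $\sqrt{\log(n/s)}$ is at least $\frac s2(n/s)^{1/3}\ge d$. With probability at least $1-e^{-d/8}$, at least $\lceil s/2\rceil$ of them exceed this level.

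Let $e$ be the unit vector with equal positive entries on the $\lceil s/2\rceil$ largest of these coordinates. Then
\[
\ip{\bar g}e\ge\sqrt{\alpha d/(2|I|)},\qquad u_U:=\xo\cos t+e\sin t\in S .
\]

Draw an auxiliary variable $\bar\xi\sim\mathcal N(0,1/|I|)$, independent of $(g_i)$ given $(z_i)$. Put $\xi_i:=\ip{g_i-\bar g}e+\bar\xi$ for $i\in I$, and $\xi_i:=\ip{g_i}e$ otherwise. A Gaussian sample mean is independent of the centred sample, and $e$ depends only on $\bar g$. Hence the $\xi_i$ are independent standard normal variables, independent of $(z_i)$.

With probability at least $1-Ce^{-cd}$, we have $\ip{\bar g}e-\bar\xi\ge\lambda:=c\sqrt{d/(mU)}$, where $\lambda\le1$. Consequently,
\begin{equation}\label{shift}
\ip{a_i}{u_U}\ge\zeta_i+\lambda\sin t\,\one\{i\in I\},\qquad\zeta_i:=z_i\cos t+\xi_i\sin t .
\end{equation}

The pairs $(z_i,\xi_i)$ follow our measurement model in dimension two. We apply Lemmas \ref{le:dev} and \ref{le:event} to them with $\varepsilon d$ in place of $d$. This is allowed because $s\ge C_0\ge2/\varepsilon$. There are $O(\log m)$ values of $U$, so all these events hold together with probability at least $1-Ce^{-cd}$.

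{\bf b) The gain.} Let $\hu/\beta$ be a global minimizer. Choose the smallest $U\ge\max\{\beta-q,(C_1+1)t\}$, and put $p:=q(u_U)$. By Lemmas \ref{le:comp} and \ref{le:scale}, $p<\beta$ and
\[
|p-q|\le C_1t,\qquad\max\{t,\beta-p\}\asymp U\le C\omega,\qquad[p-t,\beta+t]\subseteq[q-2U,q+2U].
\]
Let $H:=t\sqrt{md/U}$. Then $H\ge cdt/\delta_0\ge cc_1d$. Write $\psi=\psi_{p,\beta}$. Since $\psi$ is nonincreasing, \eqref{shift} gives
\[
D_{p,\beta}(u_U)\le\sum_i[\psi(\zeta_i)-\psi(z_i)]-\sum_{i\in I}[\psi(\zeta_i)-\psi(\zeta_i+\lambda\sin t)].
\]
By Lemma \ref{le:event}b), the first sum is at most $\mu_{p,\beta}(t)+C\sqrt\varepsilon H+C\sqrt d$.

At fixed $p,\beta,q,U$, the mean of the second sum is
\[
\int\sum_i\PP\big(|z_i-q|\le2U,\ b-\lambda\sin t\le\zeta_i<b\big)\,d\nu_{p,\beta}(b).
\]
If $|z_i-b|\le t$, the condition on $\zeta_i$ places $\xi_i$ in an interval of length $\lambda$ inside $[-C,C]$. Also $G([b-t,b+t])\ge ct$, by Lemma \ref{le:scale}a). So the mean is at least $cmt\lambda\ge c'H$. By Lemma \ref{le:dev}, the second sum is at least $cH-C\varepsilon d$. Thus
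\begin{equation}\label{gain}
D_{p,\beta}(u_U)\le\mu_{p,\beta}(t)-cH+C(\sqrt\varepsilon H+\varepsilon d+\sqrt d).
\end{equation}

{\bf c) The mean is negligible.} The density of $\nu_{p,\beta}$ is at most $2/(\beta-p)$, so $\int e^{-b^2/(4t^2)}d\nu_{p,\beta}\le Ct/U$. Lemma \ref{le:mean} gives
\[
\mu_{p,\beta}(t)\le C\frac{mt^2}Ue^{-p_+^2/(4t^2)}=CH\frac t{\delta_0}\sqrt{\frac\omega U}\,e^{-p_+^2/(4t^2)} .
\]
By Lemma \ref{le:scale}, $p_+\ge c\gamma-Ct$ and $U\ge\beta-q\ge c\omega-C(\gamma+t)$. The second inequality and $U\ge t$ give $\omega/U\le C(1+\gamma/t)$. With $X:=\gamma/\delta_0$, we obtain
\[
\mu_{p,\beta}(t)\le CH\frac t{\delta_0}e^{-c\gamma^2/t^2}\le Cc_1H(1+X)e^{-c\gamma^2/t^2}.
\]
If $X\ge2$, then $t\le2c_1\gamma/\sqrt{\log(e+X)}$, so the exponential is at most $1/(e+X)$ for small $c_1$. Hence $\mu_{p,\beta}(t)\le Cc_1H$ for every $X$. With our order of constants, \eqref{gain} yields $D_{p,\beta}(u_U)\le-cH/2$.

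{\bf d) Conclusion.} If $\theta(\hu)\le\varepsilon t$, then Lemma \ref{le:event}b), with $\varepsilon t$ in place of $t$, gives
\[
D_{p,\beta}(\hu)\ge-C(\sqrt\varepsilon H+\sqrt d)>-cH/2\ge D_{p,\beta}(u_U).
\]
This contradicts Lemma \ref{le:comp}. Hence $\theta(\hu)>\varepsilon c_1\delta$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
Let $F_j$ be the optimal value of \eqref{model} with budget $j$. A minimizer of the penalized problem solves \eqref{model} with $k:=\|y_+\|_0$. By Lemma \ref{le:scale}c),
\[
k+2F_k\le k_*+2F_{k_*}\le k_*+Cd .
\]
On the other hand, each kept row with a nonpositive margin costs at least one. Lemma \ref{le:event}c) with $b=0$ therefore gives $F_k\ge(k_*-k-Cd)_+$. Together these imply $|k-k_*|\le Cd$. Apply Theorem \ref{th:rate}i), which is uniform in $k$, with $\alpha/2$ in place of $\alpha$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:law}}
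Put $b_*:=b(0)$ and $\sigma:=b_*/\sqrt{\log m}$. Define $b_m$ by $G(b_m)=\kappa_m$, so that $b_m\to b_*$. For $v\in\mathcal T$, let
\[
u(v):=\sqrt{1-\sigma^2\|v\|^2}\,\xo+\sigma v .
\]
Here $\delta\asymp\sigma$. By Theorem \ref{th:rate}i), with probability tending to one, $\hu$ has the same support as $\xo$, and $\hu=u(\widehat v)$ with $\|\widehat v\|\le K$ for a constant $K\ge2$. All estimates below are uniform in $\|v\|\le K$.

{\bf a) The window $[p,\beta]$ shrinks.} By Lemmas \ref{le:mean} and \ref{le:dev}, $N(u(v),b)=mG(b)+O(m^{1-c})$ for $b\ge b_*/2$. Hence $q(u(v))=b_m+O(m^{-c})$. Let $W:=\beta-q(\hu)$, which is bounded. By \eqref{radial},
\[
\eta\ge\tfrac14b_*W\big(N(\hu,q(\hu)+W/2)-k\big)\ge cmW(W-Cm^{-c}).
\]
Thus $W=O(\sqrt{\eta/m}+m^{-c})=o(\sigma)$. Every interval $[q(u(v)),\beta]$ lies within $o(\sigma)$ of $b_m$.

{\bf b) The mean.} The angle of $u(v)$ has sine $\sigma\|v\|$. Fix $\varepsilon\in(0,1)$ and let $|b-b_m|\le\sigma$. The definition of $M$ gives
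\[
M(\theta(u(v)),b)\le m^{-\frac{1+o(1)}{2(1-\varepsilon)^2}}\quad\text{if }\|v\|\le1-\varepsilon,\qquad
M(\theta(u(v)),b)\ge\frac{\varepsilon\sigma}\pi\,m^{-\frac{1+o(1)}{2(1+\varepsilon)^2}}\quad\text{if }\|v\|\ge1+2\varepsilon .
\]
So $(m-2k_*)M/\sqrt{m\sigma}$ tends to $0$ in the first case and to $\infty$ in the second.

{\bf c) The fluctuations.} For $|t|\le1$, let $Z_m(v,t)$ be the centred version of
\[
\big[N(u(v),b_m+\sigma t)-N(\xo,b_m+\sigma t)\big]\big/\sqrt{m\sigma}.
\]
We use the central limit theorem for classes that change with the sample size \cite[Theorem 2.11.22]{VW}. For differences of indicators from a fixed VC class, it gives weak convergence to a continuous Gaussian process under three conditions. The envelopes must be bounded in $L_2$ and satisfy Lindeberg's condition, the increments must be uniformly small in $L_2$, and the covariances must converge.

After multiplication by $\sqrt m$, the uncentred summands have the envelope
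\[
\sigma^{-1/2}\one\{|z_i-b_m|\le C\sigma(1+\|g_i\|)\}.
\]
Its second moment is bounded and its maximum is $o(\sqrt m)$. The squared $L_2$ increments are at most $C(\|v-v'\|+|t-t'|)$, because $z_i$ has a bounded density and is independent of $g_i$. On flipped rows $z_i<0$, so the second moment of the envelope tends to zero. These rows are negligible by the maximal inequality \cite[Theorem 2.14.1]{VW}.

On unflipped rows, the first indicator switches at $z_i=b_m+\sigma(t-\ip{g_i}v)+O(\sigma^2(1+\|g_i\|))$. Conditioning on $g_i$ shows that the covariances converge, and that
\[
{\rm Var}\big(Z_m(v,0)-Z_m(v',0)\big)\to2(1-r)\varphi(b_*)\sqrt{2/\pi}\,\|v-v'\| .
\]
Hence $Z_m$ is asymptotically equicontinuous, and $Z_m(\cdot,0)$ converges to a positive multiple of $B$.

{\bf d) The minimizer.} Lemma \ref{le:comp} gives $D_{p,\beta}(\hu)\le D_{p,\beta}(u(v))$ with $p=q(u(v))$. Divide by $\sqrt{m\sigma}$ and use a)--c). The choice $v=0$ gives $\|\widehat v\|\le1+o_\PP(1)$. The choices $\|v\|\le1-\varepsilon$ give, since the mean at $\widehat v$ is nonnegative,
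\[
Z_m(\widehat v,0)\le\inf_{\|v\|\le1-\varepsilon}Z_m(v,0)+o_\PP(1)\qquad\text{for every }\varepsilon\in(0,1) .
\]
By equicontinuity, the projection of $\widehat v$ onto the unit ball minimizes $Z_m(\cdot,0)$ over that ball up to $o_\PP(1)$.

A continuous Gaussian process with nondegenerate increments has an almost surely unique minimizer on a compact set \cite[Lemma 2.6]{KP}. The argmax continuous mapping theorem \cite[Theorem 3.2.2]{VW} therefore gives the limit of $\widehat v$, and $(\hu-\xo)/\sigma=\widehat v+o(1)$. For $s=2$, the process $B(v)-B(-1)$ is a Brownian motion on $[-1,1]$, and L\'evy's arcsine law applies. \hfill$\blacksquare$

\end{document}
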